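# Heilbronn's Problem in the Unit Simplex: When the Optimum Leaves the Vertices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Heilbronn's problem in the simplex of dimension $d\ge2$. Let $\Delta_d(n)$ be the largest relative volume that $n$ points can guarantee for every simplex spanned by $d+1$ of them. For $n=d+2$ we prove that the vertices and the centroid form the only optimum, and for $n=d+3$ that no optimum contains all vertices. As $d\to\infty$ we find
$$\Delta_d(d+3)=\frac{4}{\bigl(d+2-2\sqrt3+o(1)\bigr)^3}.$$
Requiring $d$ vertices to be occupied adds $1$ inside the bracket, and requiring all $d+1$ adds $2$. Finally, we show that finding the decay exponent of $\Delta_d(d+4)$ is equivalent to finding that of the planar Heilbronn problem.

## 1 Introduction

Heilbronn's problem asks how $n$ points should be distributed in a convex body if the smallest simplex among them is to be as large as possible. Even in the plane the order of magnitude is unknown, and optima have been found only for a few small $n$.

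For the triangle, Sudermann-Merx [13] treats $n\le8$ by global optimization. His boundary analysis splits according to whether all three vertices are occupied. They are for $n=3,4$, and his computations show that they are not for $5\le n\le8$. Work in higher dimensions [1, 7, 14] fixes the dimension and lets $n$ grow, and its upper and lower bounds differ by a power of $n$.

Here we ask at which $n$ the optimum first leaves the vertices of the *unit simplex*
$$\mathcal T_d=\{x\in\mathbb R^d: x\ge0,\ x_1+\dots+x_d\le1\},$$
and how much it gains by doing so. Volumes are measured relative to $\mathcal T_d$, and $\Delta_d(n)$ denotes the optimum for $n$ points.

In every dimension $d\ge2$ the change happens between $n=d+2$ and $n=d+3$ (Theorems 1 and 2). Our main result (Theorem 3) determines $\Delta_d(d+3)$ to second order as $d\to\infty$. The leading term $4/d^3$ can be reached with all vertices occupied. In the next term, each of the first two vertices given up is worth as much as lowering the dimension by one, and further vertices are worth nothing. Theorem 4 then shows that the following case, $n=d+4$, already contains the asymptotic planar problem.

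## 2 Preliminaries

### 2.1 Relation to stochastic matrices

Put $m=d+1$ and $n=m+k$. In barycentric coordinates a configuration is a nonnegative $m\times n$ matrix $M$ with unit column sums. Occupied vertices are unit columns, and the points indexed by an $m$-set $J$ span relative volume $|\det M_J|$. For any $m\times n$ matrix write $\Delta(M)=\min_J|\det M_J|$. In all upper bounds we may assume $\Delta(M)>0$.

Dividing each row of a configuration $M$ by its sum gives its *row normalization* $F$. The row sums add up to $n$, so the AM–GM inequality gives
$$\Delta(M)\le(1+k/m)^m\,\Delta(F).\tag{1}$$

We use Gale duality [4] in the following form. A matrix $M$ of rank $m$ has *Gale vectors* $v_1,\dots,v_n\in\mathbb R^k$ with
$$\sum_jM_{aj}v_j=0\ \text{ for all }a,\qquad |\det M_J|=|\det(v_j)_{j\notin J}|\ \text{ for all }J.\tag{2}$$
Indeed, if $M=A\,[\,\mathrm{Id}\mid X\,]$, take the rows of $-X$ followed by the unit vectors of $\mathbb R^k$, and multiply them all by $|\det A|^{1/k}$. Spanning vectors that satisfy the linear relations in (2) are unique up to an invertible linear map. So the determinant identity holds for all $J$ once it holds for one $J$ with a nonzero minor.

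### 2.2 Matrices with bounded entries

The first tool bounds a sum of minors when some columns have no entry equal to $1$. It is in the spirit of Minc–Brègman bounds for permanents of nonnegative matrices [12].

**Proposition 1 (Bounded entries).** *Let $F$ be a nonnegative $m\times n$ matrix with unit row sums and let $I$ be a set of columns. Suppose that $0<\rho_i\le\tau\le1$ and $F_{ai}\le1/(1+\rho_i)$ for all $i\in I$ and all $a$. Then*
$$\sum_{J\supseteq I,\ |J|=m}|\det F_J|\le e^{m\tau^3/3}\prod_{i\in I}\frac1{1+\rho_i}.$$

*Proof. Step 1: reduction to a graph.* Put $\theta_i=1/(1+\rho_i)\ge\frac12$. The left side is convex in each row. We may therefore take every row to be a vertex of the polytope
$$\Bigl\{f\ge0:\ \sum_j f_j=1,\ f_i\le\theta_i\ (i\in I)\Bigr\}.$$
A vertex has at most one coordinate strictly between its bounds. So it is either $e_j$ with $j\notin I$, or $\theta_ie_i+(1-\theta_i)e_j$ with $i\in I$ and $j\ne i$. Regard these rows as loops and edges of a multigraph whose nodes are the columns.

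If some component has more edges than nodes, all minors vanish. Otherwise each component is a tree or has exactly one cycle. A nonzero minor omits exactly one node of each tree and no other node, so the sum factors over the components. Let $\Theta$ be the product of the $\theta_i$ over the nodes of $I$ in a given component.

*Step 2: trees.* Suppose the tree has $s$ nodes outside $I$. The omitted node is one of them, and the minor is the product, over the edges, of the entry at the end farther from that node. The entry at $i\in I$ is at most $\theta_i$, and an entry outside $I$ is at most $\frac12$. The tree thus contributes at most $s2^{1-s}\Theta\le\Theta$.

*Step 3: cycles.* Edges off the cycle contribute the entry at the end farther from it. A loop gives a single term, and a cycle of length two gives a difference of two nonnegative terms. In both cases the component contributes at most $\Theta$.

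For a cycle of length $\ell\ge3$, let $A,A'$ be the products belonging to its two orientations, and let $\Theta_0\ge(1+\tau)^{-\ell}$ be the part of $\Theta$ coming from its nodes. Then $A,A'\le\Theta_0$ and $AA'\le\tau^\ell(1+\tau)^{-2\ell}$. Hence
$$A+A'\le\Theta_0+AA'/\Theta_0\le(1+\tau^3)\,\Theta_0 .$$
There are at most $m/3$ such cycles. ∎

### 2.3 Planar structure

For $k=2$ the Gale vectors lie in the plane. The second tool controls the region they occupy through only four of them. We write $|H|$ for area.

**Proposition 2 (Four vectors suffice).** *Let $v_1,\dots,v_n\in\mathbb R^2$ be pairwise linearly independent, $n\ge4$, and let $K=\operatorname{conv}(0,v_1,\dots,v_n)$. There are a set $C$ of four indices and a convex polygon $H\ni0$ with*
$$K\subseteq H\cup(-H),\qquad 2|H|\le\sum_{i,j\in C,\ i<j}|\det(v_i,v_j)|.$$

*Proof.* After a linear map, a pair of largest absolute determinant is $e_1,e_2$, and then all vectors lie in $[-1,1]^2$. Among the other vectors choose two with the largest $\ell_1$-norms $\alpha\ge\beta$, and call the first one $c=(c_1,c_2)$. For these four vectors the sum is at least $1+\alpha+\beta$. Let $U$ be the unit ball of $\ell_1$.

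*Case 1: $\beta\ge1$.* One of $|c_1+c_2|$ and $|c_1-c_2|$ is at most $1$. Hence $K$ lies in
$$[-1,1]^2\cap\{|x+y|\le\alpha,\ |x-y|\le\beta\},$$
or in the same set with $\alpha$ and $\beta$ exchanged. This centrally symmetric polygon has area $4-(2-\alpha)^2-(2-\beta)^2\le\alpha+\beta+\frac12$. Let $H$ be its upper half.

*Case 2: $\beta<1\le\alpha$.* Now $K\subseteq\operatorname{conv}(U,c,-c)$. As $c\in[-1,1]^2$ lies beyond at most one edge of $U$, this polygon has area $1+\alpha$. Again let $H$ be its upper half.

*Case 3: $\alpha<1$.* Choose
$$(s,t)=\begin{cases}(\alpha,\beta)&\text{if }c_2\ge0,\\ (\beta,\alpha)&\text{if }c_2<0\le c_1,\\ (\max(\beta,|c_1|),\ \max(\beta,|c_2|))&\text{if }c_1,c_2<0.\end{cases}$$
Then $\beta\le s,t<1$ and $s+t\le\alpha+\beta$. The linear forms $\varphi=y-x/s$ and $\psi=x-y/t$ are at most $1$ at $e_1,e_2,c$ and on $\beta U$, hence on $K$. Put
$$H=U\cap\{\varphi\le1,\ \psi\le1,\ \varphi+\psi\le0\}.$$
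If $p\in K\setminus H$, then $\varphi(-p)<\psi(p)\le1$ and $\psi(-p)<\varphi(p)\le1$, so $-p\in H$. The set $H$ misses the open third quadrant, where $\varphi+\psi>0$. Its parts in the first, second and fourth quadrants have areas at most $\frac12$, $\frac s2$ and $\frac t2$. ∎

## 3 The Chain Model

The case $n=d+3$ will be reduced to the program
$$\min\ \sum_{i=1}^{N-1}\frac1{\rho_i\rho_{i+1}}\quad\text{s.t.}\quad\sum_{i=1}^N\rho_i=2,\quad\rho_i>0.\tag{3}$$
Equal values of $\rho_i$ give the correct leading term $N^3/4$, but the two ends of the chain affect the next one. In suitably scaled reciprocal variables, the stationarity condition is $x_{i-1}+x_{i+1}=2/x_i^2$, an integrable recurrence of the type studied in [10]. We need only one explicit solution.

Put $q=\sqrt3-2$ and $\sigma_i=1-q^i$, and define
$$c_i=\frac{\sigma_i\sigma_{i+3}}{\sigma_{i+1}\sigma_{i+2}}\quad(i\ge0),\qquad r_i=\frac{\sigma_{i+1}^2}{\sigma_i\sigma_{i+2}}\quad(i\ge1).$$
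Then $c_0=0$ and $c_ir_ir_{i+1}=1$ for $i\ge1$. From $q-1/q=2\sqrt3$ and $(1-q)/(1+q)=\sqrt3$ we get
$$c_i=1+2\sqrt3\Bigl(\frac1{\sigma_{i+1}}-\frac1{\sigma_{i+2}}\Bigr),\qquad r_i=1+\sqrt3\Bigl(\frac1{\sigma_i}-\frac1{\sigma_{i+2}}\Bigr).$$
Thus $c_{i-1}+c_i=2r_i$, and $\sum_{i\ge1}(c_i-1)$ telescopes to $2-\sqrt3$. Both sequences tend to $1$ geometrically. We have $r_1=\frac23$, $r_2=\frac98$, and $|r_i-1|<0.04$ for $i\ge3$.

For a chain of length $N$ we use this solution from both ends:
$$b_i=c_{\min(i,N-i)}\quad(0\le i\le N),\qquad B_N=\sum_{i=0}^Nb_i,\qquad\lambda_i=\frac{b_{i-1}+b_i}{B_N}\quad(1\le i\le N).$$
Then $\sum\lambda_i=2$. The mismatch in the middle is exponentially small in $N$. So for large $N$, uniformly in $i$,
$$B_N=N+3-2\sqrt3+O(N^{-2}),\qquad b_i\lambda_i\lambda_{i+1}=\frac{4+O(N^{-2})}{B_N^2},\tag{4}$$
$$\frac43\le B_N\lambda_i\le\frac94,\qquad\sum_i\lambda_i^2=\frac4N+O(N^{-2}).\tag{5}$$

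**Proposition 3 (Chain bound).** *Let $H\ni0$ be a convex polygon. Let $v_1,\dots,v_N\in\mathbb R^2$ have pairwise determinants of modulus at least $z>0$, and suppose $v_i\in\rho_i(H\cup(-H))$ with $\rho_i>0$. Then, after relabelling,*
$$z\le2|H|\ \frac{4+O(N^{-2})}{B_N^3}\ \prod_{i=1}^N\Bigl(\frac{\rho_i}{\lambda_i}\Bigr)^{\lambda_i},$$
*with an absolute implied constant. The product is at most $(\frac12\sum\rho_i)^2$.*

*Proof.* Change signs so that $v_i/\rho_i\in H$, and label the vectors counterclockwise, starting after the largest angular gap. The triangles $\operatorname{conv}(0,v_i/\rho_i,v_{i+1}/\rho_{i+1})$ for $i<N$ lie in $H$ and have disjoint interiors. With AM–GM for the weights $b_i/B_N$ this gives
$$\frac{2|H|}z\ge\sum_{i=1}^{N-1}\frac1{\rho_i\rho_{i+1}}\ge B_N\prod_{i=1}^{N-1}(b_i\lambda_i\lambda_{i+1})^{-b_i/B_N}\prod_{i=1}^N\Bigl(\frac{\lambda_i}{\rho_i}\Bigr)^{\lambda_i}.$$
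Now apply (4). The last assertion is AM–GM for the weights $\lambda_i/2$. ∎

## 4 Optimal Values and Configurations

Let $D_j(d)$ be the optimum over configurations of $d+3$ points that leave at most $j$ vertices of $\mathcal T_d$ unoccupied. Table 1 collects the results for $n\le d+3$.

**Table 1.** Optimal relative volumes for $d\ge2$. The $o(1)$ terms refer to $d\to\infty$.

| $n$ | vertices required | optimum |
|---|---|---|
| $d+1$ | none | $1$ |
| $d+2$ | none | $1/(d+1)$ |
| $d+3$ | all $d+1$ | $4/(d+4-2\sqrt3+o(1))^3$ |
| $d+3$ | at least $d$ | $4/(d+3-2\sqrt3+o(1))^3$ |
| $d+3$ | at least $d-1$, or none | $4/(d+2-2\sqrt3+o(1))^3$ |

In the plane, $\Delta_2(4)=\frac13$ is classical, and $\Delta_2(5)=3-2\sqrt2$ is due to Peng and to Yang, Zhang and Zeng (see [11, Sect. 9.3] and [13]). We know of no earlier treatment of these two cases in a simplex of higher dimension.

Related max–min determinant problems have been solved under other normalizations. Fincher [3] treats $m+1$ unit vectors in $\mathbb R^m$ and unit vectors in the plane, and Ogranovich [8] treats the ratio of the extreme $2\times2$ minors. Horváth and Lángi [5] use Gale diagrams to study the largest volume of an inscribed polytope with few vertices.

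### 4.1 The case $n=d+2$

**Theorem 1 (Vertices and centroid).** *For $d\ge2$ we have $\Delta_d(d+2)=1/(d+1)$. The only optimal configuration consists of the vertices and the centroid.*

*Proof.* The Gale vectors of a configuration $M$ are nonzero numbers $v_j$ with $\sum v_j=0$ and $|v_j|\le1$.

*Step 1: one sign occurs only once.* If it occurs at $j$, then $1\ge|v_j|=\sum_{i\ne j}|v_i|\ge m\Delta(M)$. Equality holds throughout exactly when the other points span all of $\mathcal T_d$ and point $j$ is their centroid.

*Step 2: reduction to a tree.* Suppose now that each sign occurs at least twice. The rows of the row normalization $F$ lie in the polytope
$$Q=\Bigl\{f\ge0:\ \sum f_j=1,\ \sum f_jv_j=0\Bigr\}.$$
For every matrix with rows in $Q$, the vector of signed maximal minors is a multiple of $v$. So $\Delta(F)$ is the modulus of one fixed minor, which is convex in each row. We may thus replace the rows by vertices of $Q$ without decreasing it.

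Each vertex of $Q$ is supported on two indices of opposite sign, so the rows form a bipartite graph with $m$ edges on $m+1$ nodes. A cycle of length $\ell$ would put $\ell$ rows into a space of dimension $\ell-1$. Hence the graph is a tree. It is not a star, so it has at most $d$ leaves.

*Step 3: averaging over the leaves.* The minor omitting $j$ is the product, over the edges, of the entry at the end farther from $j$. Take the geometric mean of these minors over all leaves $j$. Every edge has leaves on both sides. An edge with entries $p,1-p$ therefore contributes, for some $s\in[\frac1d,1-\frac1d]$, the factor
$$p^s(1-p)^{1-s}\le s^s(1-s)^{1-s}\le\gamma^{1/d},\qquad\gamma=\frac1d\Bigl(1-\frac1d\Bigr)^{d-1}\le\frac1{2d}.$$
By (1), $m\Delta(M)\le m(1+1/m)^m\gamma^{1+1/d}$. For $d=2$ this equals $\frac89$. For $d\ge3$ we use $(d-1)\log(1-\frac1d)\le-1+\frac1{2(d-1)}$ and find that its logarithm is at most
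$$\frac1d+\frac1{2(d-1)}-\frac{\log2d}d\le\frac{7/4-\log6}{d}<0.$$
So $\Delta(M)<1/m$. ∎

### 4.2 The case $n=d+3$ in every dimension

**Theorem 2 (A vertex is given up).** *For every $d\ge2$,*
$$D_0(d)<\frac{4}{(d+\frac12)^3+8}<D_1(d).$$
*In particular, no optimal configuration of $d+3$ points contains all vertices of $\mathcal T_d$.*

*Proof. Step 1: all vertices occupied.* Let $M=[\,\mathrm{Id}\mid X\,]$, and let $u_i\in\mathbb R^2$ be the rows of $X$. Their coordinate sums $\rho_i$ add up to $2$, and the Gale vectors are the $-u_i$ together with $e_1,e_2$. Ordering the points $u_i/\rho_i$ along the segment from $e_1$ to $e_2$ gives
$$\frac1{\Delta(M)}\ge\frac1{\rho_1}+\frac1{\rho_m}+\sum_{i=1}^{d}\frac1{\rho_i\rho_{i+1}}.$$
The first two terms add up to more than $2$. Bound the first and last terms of the sum below by $8/(2\rho_1+\rho_2)^2$ and $8/(\rho_d+2\rho_m)^2$, and the others by $4/(\rho_i+\rho_{i+1})^2$. The $d$ brackets add up to $4$. By Hölder's inequality the sum is at least
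$$\tfrac14(d-2+2^{4/3})^3>\tfrac14(d+\tfrac12)^3 .$$

*Step 2: one free vertex, $d=2,3$.* For $d=2$, the five-point optimum listed in [13] occupies two vertices, and $3+2\sqrt2<2+\frac{125}{32}$.

In general, take $d$ vertices and three further points. The latter form an $m\times3$ matrix, whose first row we let correspond to the free vertex. Up to sign, the maximal minors of the configuration are the minors of this matrix, of all sizes, that involve the first row. For $d=3$ take
$$\frac1{50}\begin{pmatrix}22&30&4\\21&0&13\\7&0&21\\0&20&12\end{pmatrix}.$$
The smallest such minors of sizes $1,2,3$ have moduli $4/50$, $202/50^2$ and $10500/50^3$. So the value is $\frac2{25}$, and $\frac{25}2<2+\frac{343}{32}$.

*Step 3: a construction for $d\ge4$.* Put
$$\delta=\frac2{2d+3},\qquad\frac1z=2+\frac{d^2}{4\delta}<2+\frac{(d+\frac12)^3}4,\qquad w_1=\frac{\lfloor d/2\rfloor}d,\quad w_2=\frac{\lceil d/2\rceil}d .$$
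Then $\delta\le\frac2{11}$, $w_l\in[\frac25,\frac35]$ and $4(1-2z)\delta=d^2z$. For $l=1,2$ let $S_l$ be the arithmetic progression centred at $\frac12$ with $dw_l$ terms and step $\delta/w_l$. Its smallest term is
$$a_l=\delta\Bigl(\frac34+\frac1{2w_l}\Bigr)\in\Bigl[\frac{19}{12}\delta,\ 2\delta\Bigr].$$
Write $x=\frac2d(1-t)$ and $y=\frac2d(1-2z)t$. Take the first row $(w_1,w_2,z)$, followed by the rows
$$(x,\,0,\,y+zx)\quad(t\in S_2),\qquad(0,\,x,\,y+zx)\quad(t\in S_1).$$
All three columns have sum $1$.

*Step 4: its minors.* The entries of the first row are at least $z$. A row of the first type gives the $2\times2$ minors $w_2x$, $w_2(y+zx)$ and $w_1y-w_2zx$, up to sign. For the second type, exchange $w_1$ and $w_2$. Since $x,y\ge\frac{19}{24}dz$ and $w_lx\le\frac14$, each of them is at least $(\frac{19}{15}-\frac14)z>z$.

Two rows of the same type, with parameters $t,t'\in S_l$, give a $3\times3$ minor of modulus $(z/\delta)\,w_l|t-t'|\ge z$. Rows with $t\in S_2$ and $t'\in S_1$ give $\pm(z/\delta)f$, where
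$$f=w_1t(1-t')+w_2t'(1-t)=w_1w_2-(t-w_2)(t'-w_1).$$
As $a_1,a_2<\frac25$, the minimum of $f$ is at $(t,t')=(a_2,a_1)$ or $(1-a_2,1-a_1)$. Thus
$$f\ge\min(w_1a_2+w_2a_1,\ w_1a_1+w_2a_2)-a_1a_2\ge\tfrac74\delta-4\delta^2\ge\delta .$$
Hence $D_1(d)\ge z$. ∎

### 4.3 The case $n=d+3$ in high dimension

**Theorem 3 (Second-order asymptotics).** *As $d\to\infty$,*
$$\Delta_d(d+3)=\frac4{\bigl(d+2-2\sqrt3+O(d^{-1/4})\bigr)^3},$$
*and for $j=0,1,2$,*
$$D_j(d)=\frac4{\bigl(d+4-j-2\sqrt3+O(d^{-1/4})\bigr)^3}.$$
*In particular, for large $d$ every optimal configuration of $d+3$ points leaves at least two vertices unoccupied.*

*Proof.* Let $d$ be large. By (4), the claim for $D_j$ is that $D_j(d)=(4+O(d^{-5/4}))/B_{m-j}^3$. As $D_2(d)\le\Delta_d(d+3)$, it suffices to bound $D_0$, $D_1$ and $\Delta_d(d+3)$ from above and the three $D_j$ from below.

*Step 1: upper bounds for $D_0$ and $D_1$.* For $D_0$, use the Gale vectors $-u_i$ from Step 1 of the previous proof. Proposition 3 applies with $N=m$, $H=\operatorname{conv}(0,e_1,e_2)$ and $\sum\rho_i=2$, and gives the bound.

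For $D_1$, the matrix has $d$ distinct unit columns. One row vanishes in all of them, and has entries $w_1,w_2,w_3$ with sum $S$ in the other three columns. By (2), the Gale vectors of these three columns have pairwise determinants $\pm w_1,\pm w_2,\pm w_3$, and their convex hull $H$ contains $0$. So $2|H|=S$.

The remaining rows show that the other $d$ Gale vectors satisfy $-v_i\in\rho_iH$ with $\sum\rho_i=3-S$. Proposition 3 with $N=d$ gives the bound, because $S(3-S)^2/4\le1$ on $[0,3]$.

*Step 2: upper bound for an arbitrary configuration.* Let $F$ be the row normalization of $M$, and let $v_i$ be the Gale vectors of $F$. Take $K$, $C$ and $H$ from Proposition 2. Define $\rho_i$ by
$$\max_aF_{ai}=\frac1{1+\rho_i}.$$
The relation (2) for a row attaining this maximum shows that $\rho_i>0$ and $-v_i\in\rho_iK$.

Let $I$ be the complement of $C$, so that $|I|=d-1$, and put $\tau=d^{-5/6}$. Let $I'=\{i\in I:\rho_i\le\tau\}$, $N=|I'|$ and $t=d-1-N$. By (2) and Proposition 1, applied with the numbers $\min(\rho_i,\tau)$,
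$$2|H|\le\sum_{J\supseteq I}|\det F_J|\le\bigl(1+O(d^{-3/2})\bigr)(1+\tau)^{-t}\prod_{i\in I'}\frac1{1+\rho_i}.\tag{6}$$
If $t>d/2$, the right side is smaller than any power of $d$. Then so is $\Delta(F)$, and by (1) so is $\Delta(M)$.

Otherwise apply Proposition 3 to the vectors indexed by $I'$ and insert (6). By AM–GM, $(\rho/\lambda)^\lambda/(1+\rho)\le(1-\lambda)^{1-\lambda}$ for $0<\lambda<1$. Together with (1) this yields
$$\Delta(M)\le\frac{4+O(d^{-3/2})}{B_N^3}\,(1+\tau)^{-t}\Bigl(1+\frac2m\Bigr)^m\prod_{i=1}^N(1-\lambda_i)^{1-\lambda_i}.$$
The logarithms of the last two factors are $2-2/d+O(d^{-2})$ and, by (5), $-2+2/N+O(d^{-2})$. Their sum is $O((t+1)/d^2)$. Also $B_{d-1}/B_N=e^{O(t/d)}$. Since $\tau d\to\infty$, the factor $(1+\tau)^{-t}$ absorbs all terms that depend on $t$, and
$$\Delta(M)\le\frac{4+O(d^{-3/2})}{B_{d-1}^3}.$$

*Step 3: points on a broken line.* For the lower bounds we construct the Gale vectors first. Fix $j\in\{0,1,2\}$ and put
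$$N=m-j,\qquad w=d^{-3/4},\qquad\eta=20d^{-5/4},\qquad\zeta=20d^{-3},$$
$$s_0=(-\zeta,-w),\quad s_1=(1,0),\quad s_2=(0,1),\quad s_3=(-w,-\zeta).$$
Consider the broken line $s_1s_2$ if $j=0$, $s_0s_1s_2$ if $j=1$, and $s_0s_1s_2s_3$ if $j=2$. Call its $j+2$ vertices the *frame*. Measure the distance between two points $P,Q$ of one segment by $|\det(P,Q)|$. The middle segment then has length $1$, and each outer one has length $w$.

Cut a piece of length $\eta$ from both ends of every segment, and concatenate what remains into an interval of length $L=1+jw-2(j+1)\eta$. We call distances in this interval *trimmed*. Place $P_1,\dots,P_N$ along it with consecutive trimmed distances $z/(\lambda_i\lambda_{i+1})$, where by (4)
$$z=L\Big/\sum_{i=1}^{N-1}\frac1{\lambda_i\lambda_{i+1}}=\frac{4\,(1+jw+O(d^{-5/4}))}{B_N^3}.\tag{7}$$
At a junction either representative may be used. Put $v_i=-\lambda_iP_i$.

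*Step 4: their determinants.* We claim that points $P,Q$ at trimmed distance $D$ satisfy
$$|\det(P,Q)|\ge\min(D,\,3/d).\tag{8}$$
This is clear on a single segment. A retained point of $s_0s_1$ at distance $t$ from $s_1$ is $P=(x,-t)$, with
$$x=1-(1+\zeta)t/w\ge\eta/w-\zeta\ge19d^{-1/2}.$$
For $Q=(1-u,u)$ on the middle segment we have $\det(P,Q)=xu+t(1-u)$ and $D=t+u-2\eta$. There are three possibilities.

- If $t\ge3/d$, the determinant is at least $\min(x,t)\ge3/d$.
- If $t<3/d$ and $u\ge6/d$, then $x\ge\frac12$, and it is again at least $3/d$.
- If $t<3/d$ and $u<6/d$, it equals $t+u-tu\bigl(1+\frac{1+\zeta}w\bigr)\ge t+u-36d^{-5/4}\ge D$.

The segment $s_2s_3$ is symmetric. Points on the two different outer segments have a determinant of modulus at least $19^2/d-w^2\ge3/d$. This proves (8).

By (5), the ratio of any two $\lambda_i$ exceeds $\frac12$. For $l\ge i+2$, the first and last gaps between $P_i$ and $P_l$ therefore already add up to at least $z/(\lambda_i\lambda_l)$. So every pair has trimmed distance at least $z/(\lambda_i\lambda_l)$, a quantity that is at most $(\frac94+o(1))/d$. Now (8) gives
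$$|\det(v_i,v_l)|\ge z\qquad(i\ne l).$$

Both coordinates of $P_i$ have modulus in $[\eta,1]$. So the determinant of $v_i$ with a frame vector has modulus at least $\lambda_i(w\eta-\zeta)$, which exceeds $\zeta$ by (5). Determinants of two frame vectors also have modulus at least $\zeta$.

*Step 5: the configuration.* Form a matrix with one column for each $v_i$ and each frame vector. Its rows are the coefficients of the $N$ relations $v_i+\lambda_iP_i=0$, with $P_i$ written as a convex combination of the ends of its segment, and of the relations
$$s_0+\zeta s_1+ws_2=0\quad(\text{if }j\ge1),\qquad s_3+ws_1+\zeta s_2=0\quad(\text{if }j=2).$$
This is a nonnegative $m\times(m+2)$ matrix. Deleting the columns of $s_1,s_2$ leaves a unitriangular matrix, and $\det(s_1,s_2)=1$. So (2) holds.

The columns of the $v_i$ are $m-j$ distinct unit vectors. The $j+2$ frame columns have total sum $2+j+j(w+\zeta)$. By AM–GM, the product of all their sums is at most $e^{j(w+\zeta)}$, and the product of any subset of their sums is at most $4+o(1)$.

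Divide each frame column by its sum. The result is a configuration that leaves at most $j$ vertices unoccupied. A minor omitting a frame column has modulus at least $\zeta/(4+o(1))=(5-o(1))d^{-3}$. By (7), every other minor has modulus at least
$$z\,e^{-j(w+\zeta)}=\frac{4+O(d^{-5/4})}{B_{m-j}^3}.$$
The second bound is the smaller one, and it is the required lower bound for $D_j(d)$. ∎

### 4.4 The case $n\ge d+4$

With $k$ points more than vertices, the Gale vectors pose a Heilbronn problem in dimension $k-1$. The passage between points and vectors used below is standard (see [14]). What is needed in addition is Proposition 1, which forces many Gale vectors of a good configuration to be short.

**Theorem 4 (Reciprocity).** *Let $k\ge2$ and $m=d+1\ge k2^{k+1}$. Then*
$$\Delta_{k-1}(2^km+k)\ \le\ m^k\,\Delta_d(m+k)\ \le\ (8k^2)^k\,\Delta_{k-1}\bigl(\lceil m/2^{k+1}\rceil\bigr).$$

*Proof. Step 1: lower bound.* Take the barycentric vectors of an optimal configuration of $2^km+k$ points in $\mathcal T_{k-1}$, of value $h$. Express them in a basis consisting of $k$ of them with largest absolute determinant. All coordinates then lie in $[-1,1]$. That determinant is at most $1$, so all determinants still have modulus at least $h$.

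At least $m$ of the vectors outside the basis share a sign pattern. After changing signs of coordinates, $m$ of them form the rows of a matrix $X\in[0,1]^{m\times k}$ whose minors of all sizes have modulus at least $h$. Divide each column of $X$ by its sum, which is at most $m$, and adjoin the identity matrix. This configuration has value at least $hm^{-k}$.

*Step 2: upper bound.* Let $F$ be the row normalization of a configuration, and let $J_0$ maximize $|\det F_J|$. Write the Gale vectors of $F$ in the basis $(v_j)_{j\notin J_0}$. This gives vectors $u_i\in[-1,1]^k$ with
$$|\det F_J|=|\det F_{J_0}|\cdot|\det(u_j)_{j\notin J}|.$$
The relations (2) imply $F_{ai}\|u_i\|_\infty\le1-F_{ai}$.

Let $t\in(0,1]$ be a median of the norms $\|u_i\|_\infty$ for $i\in J_0$. Apply Proposition 1 with $\rho_i=\tau=t/2$ to the at least $m/2$ indices in $J_0$ of norm at least $t$. This gives
$$|\det F_{J_0}|\le e^{mt^3/24}(1+t/2)^{-m/2}\le e^{-mt/8}.$$
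Among the vectors of norm at most $t$, at least $m/2^{k+1}$ share an orthant. Up to signs of coordinates, dividing them by their $\ell_1$-norms, which are at most $kt$, turns them into points of $\mathcal T_{k-1}$. Hence
$$\Delta(F)\le e^{-mt/8}(kt)^k\,\Delta_{k-1}\bigl(\lceil m/2^{k+1}\rceil\bigr).$$
Now use $t^ke^{-mt/8}\le(8k/(em))^k$ and (1), where $(1+k/m)^m\le e^k$. ∎

**Corollary 1 (The planar problem reappears).** *For every $a>0$, we have $\Delta_2(n)=O(n^{-a})$ if and only if $\Delta_d(d+4)=O(d^{-3-a})$. The same holds with $\Omega$ in place of $O$.*

This is the case $k=3$, together with the monotonicity of $\Delta_2(n)$ in $n$.

The planar optima for the triangle and the square agree up to constant factors, so the known bounds transfer. The lower bound $\Omega(n^{-2}\log n)$ of [6] and the upper bound $n^{-7/6+o(1)}$ of [2] give, for some $c>0$,
$$c\,d^{-5}\log d\le\Delta_d(d+4)\le d^{-25/6+o(1)}.$$
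The preprint [9] raises the planar lower bound to $\Omega(n^{-2+\varepsilon})$ for a fixed $\varepsilon>0$, and this raises the left side to $c\,d^{-5+\varepsilon}$.

## 5 Conclusion and Outlook

The change between four and five points in the triangle has a counterpart in every dimension $d\ge2$. The optimum for $d+2$ points contains all vertices, and no optimum for $d+3$ points does. For large $d$ the latter problem is governed by the chain program (3). Each of the first two unoccupied vertices shortens the chain by one vector, and Propositions 1 and 2 exclude any further gain at this order. For $d+4$ points, even the exponent is as hard to find as in Heilbronn's original problem.

We have not determined $\Delta_d(d+3)$ exactly for any $d\ge3$. The first open case is six points in a tetrahedron, which seems within reach of the methods of [13]. Two further questions remain for large $d$: the true order of the error term in Theorem 3, and whether an optimum leaves exactly two vertices unoccupied.
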